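# Can indefinite Helmholtz problems be solved with as little communication as positive definite ones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-level Schwarz methods can give wavenumber-independent iteration counts for the Helmholtz equation, but these counts ignore the cost of the coarse solve. We bound the communication needed by any solver. We consider the Dirichlet problem on the unit square or cube, discretised with a fixed number of points per wavelength and split between two processors. Up to logarithms, positive definite problems of bounded contrast can be solved by exchanging $k^{d-1}$ bits. For Helmholtz problems with stability constant $O(k^{\beta-1})$, $\beta>0$, in media that may contain sound-hard walls, $k^{d-1+\min\{1,\beta/2\}}$ bits are sufficient and, in the worst case, necessary. Without walls, $k^d$ bits are still necessary along a sequence of wavenumbers, for any contrast above one, a sufficiently fine fixed resolution and a polynomially bounded stability constant. The lower bounds are unconditional. They allow randomisation, unlimited local computation and any number of rounds. Their source is a moment inequality for the minors of a random unitary matrix.

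## 1. Introduction

We study the parallel solution of

$$
-\nabla\cdot(A\nabla u)-k^2u=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

where $d\in\{2,3\}$, the coefficient $A$ is heterogeneous and the wavenumber $k$ is large.

**Coarse spaces and their cost.** Dolean, Fry and Langer [1] ask how far symmetric positive definite (SPD) technology can be carried over to (1.1). They prove robust GMRES convergence for a coarse space built from local SPD eigenproblems. They also identify the coarse solve as the dominant communication cost, and suggest indefinite eigenproblems and multilevel variants as next steps. Robust convergence is now known for several other coarse spaces [2–5]. As Graham and Spence observe [4, §1.7], such analyses do not address the cost of the coarse problem. One may therefore hope that a better coarse space, or a better coarse solver, would make (1.1) as cheap to distribute as an SPD problem.

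**The communication problem.** We give each half of $\Omega$ to one processor and count the bits exchanged during set-up and one solve. The interface carries about $k^{d-1}$ unknowns and the volume about $k^d$. For media that may contain walls, we show that the optimal count is, up to logarithms,

$$
k^{d-1}\min\bigl\{k,\ (kC_{\rm stab})^{1/2}\bigr\}, \tag{1.2}
$$

where $C_{\rm stab}\sim k^{\beta-1}$ bounds the stability constant. This is $k^{d-1/2}$ for bounded $C_{\rm stab}$. Once $C_{\rm stab}$ reaches order $k$, no method is substantially better in the worst case than sending the whole problem to one processor.

**Relation to earlier work.** Rank bounds for the Green's function [6] concern quantities of interface order. The communication bounds of [7] apply to a prescribed type of algorithm. In Yao's model [8], which covers all algorithms, quadratic bounds for $n\times n$ matrices are known for exact problems over the integers [9] and over finite fields [10]. These do not apply to approximate solution with a moderate condition number. Other bounds restrict the algorithm to certain algebraic protocols [11], to one pass over the data [12], or to matrix–vector products [13, 14]. We know of no earlier quadratic bound for unrestricted protocols and polynomially conditioned real systems.

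Several ingredients are borrowed. Bounding Fourier coefficients of sets through high moments is standard in communication complexity [15, 16]. A Gram–Schmidt coupling of Haar and Gaussian matrices is used in [17], and entropy direct sums go back to [18]. Our encodings are in the spirit of [19] and use networks of rotations [20, 21] and defect modes of an alternating chain [22]. The upper bound uses a shifted preconditioner, cf. [23].

**Contributions.** We prove:

- an $\Omega(n^2)$ bound, for any number of rounds, for approximately solving an $n\times n$ system with condition number at most $2n$;
- the law (1.2), with matching upper and lower bounds, for media with walls;
- a lower bound of volume order without walls, at arbitrarily weak contrast, under the restrictions in Theorem 3.1(iii).

Section 2 fixes the discretisation and the model. Section 3 states the results and develops the tools. Section 4 contains the main proofs.

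## 2. Functional framework and discretisation

We use a uniform grid of width $h=1/L$. Each grid edge $e=\{x,y\}$ carries a coefficient $a_e$, and grid functions vanish on $\partial\Omega$. Define symmetric matrices by

$$
\mathbf u^T\mathbf A\mathbf u=\sum_e a_e(u_x-u_y)^2,\qquad \mathbf B=\mathbf A-\omega^2I,\qquad \mathbf D_k=\mathbf A+\omega^2I,\qquad \omega=kh .
$$

Thus $\mathbf B$ is the scaled finite difference matrix of (1.1). We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

**Assumption 2.1 (Resolution and media).** The numbers $\omega\in(0,1]$ and $\gamma>1$ are fixed, and one of the following holds:

- (E) $a_e\in[1,\gamma]$ for all $e$;
- (W) $a_e\in\{0\}\cup[1,\gamma]$ for all $e$. A zero coefficient represents a sound-hard wall.

**Assumption 2.2 (Stability).** $\|\mathbf B^{-1}\|\le k^\beta$ for a fixed $\beta>0$.

Since $\omega$ is fixed, $\|\mathbf B^{-1}\|\asymp kC_{\rm stab}$, where $C_{\rm stab}$ is the best constant in the discrete version of the bound $\|u\|_{1,k}\le C_{\rm stab}\|f\|$ of [1]. Constants $c,C>0$ may depend on $d,\omega,\gamma,\beta$.

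**Remark 2.3 (Finite elements).** Under (E), $h^{d-2}\mathbf B$ is also an exact $\mathbb P_1$ Galerkin matrix for (1.1). Each simplex of the Kuhn triangulation has one edge $e_\nu$ in each coordinate direction. If its vertices are $x_0,\dots,x_d$, set

$$
A=\operatorname{diag}(a_{e_1},\dots,a_{e_d})-\frac{k^2}{(d+1)(d+2)}\sum_{i<j}(x_i-x_j)(x_i-x_j)^T .
$$

The first term produces $\mathbf A$. The second converts the consistent mass matrix into the lumped one and has norm at most $\omega^2/2$. Lower bounds under (E) therefore hold for $\mathbb P_1$ elements with contrast at most $\gamma/(1-\omega^2/2)$.

### 2.1 Communication framework

**Definition 2.4 (Protocols).** The left processor holds the rows of $\mathbf B$ and the entries of $\mathbf f$ at nodes with $x_1\le1/2$. The right processor holds the rest. They share a random string and exchange bits. Each bit is a Borel function of the sender's data, the earlier bits and the random string. The last two also determine who sends next. The *cost* is the largest number of bits sent.

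A protocol *solves* a class of matrices if the following holds for every $\mathbf B$ in the class and every $\mathbf f$ with $1\le|\mathbf f|\le2$. With probability at least $2/3$, the processors obtain their parts of a vector $\tilde{\mathbf u}$ with $|\mathbf f-\mathbf B\tilde{\mathbf u}|\le|\mathbf f|/4$.

For a fixed random string, a protocol of cost $\mathcal C$ has at most $2^{\mathcal C}$ transcripts. The pairs of inputs producing a given transcript form a product set [8].

**Lemma 2.5 (Iterative refinement).** Suppose that a class satisfying Assumptions 2.1 and 2.2 is solved at cost $\mathcal C$. Let $\mathbf f$ and at most $L^{d-1}$ vectors $\mathbf g_i$ be known to both processors and have norms at most $Ck$. Then there is a protocol of cost $C(\mathcal C+k^{d-1}\log k)\log k$ whose transcript gives all $\mathbf g_i^T\mathbf B^{-1}\mathbf f$ to within $1/k$, with probability at least $1-k^{-3}$.

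*Proof.* Call the solver on the rescaled residual, and round the correction to $O(\log k)$ bits per entry, discarding it on overflow. Exchange its values next to the cut and approximate norms of the two parts of the new residual. Keep the correction if these show a reduction by a factor $3$.

Every successful call is kept, and every kept call at least halves the residual. By Chernoff's bound, $O(\log k)$ calls bring the residual below $k^{-\beta-3}$ with the stated probability. Finally, exchange rounded partial sums of the inner products. ∎

**Lemma 2.6 (Block elimination).** Let $\mathbf K=\begin{pmatrix}S&E^T\\E&D\end{pmatrix}$ be symmetric, with $D$ invertible, and put $\Sigma=S-E^TD^{-1}E$.

(a) If $\Sigma$ is invertible and $\|E\|,\|D^{-1}\|\le C$, then $\Sigma^{-1}$ is the leading block of $\mathbf K^{-1}$, and $\|\mathbf K^{-1}\|\le C'(1+\|\Sigma^{-1}\|)$.

(b) If $\kappa\ge1$, $\|S^{-1}\|,\|E\|\le\kappa$ and $\|D^{-1}\|\le\zeta\le\kappa^{-3}/2$, then $\|\mathbf K^{-1}-S^{-1}\oplus0\|\le4\kappa^4\zeta$.

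*Proof.* Both parts follow from

$$
\mathbf K^{-1}=\begin{pmatrix}I\\-D^{-1}E\end{pmatrix}\Sigma^{-1}\begin{pmatrix}I&-E^TD^{-1}\end{pmatrix}+0\oplus D^{-1}.
$$

In (b), a Neumann series gives $\|\Sigma^{-1}\|\le2\kappa$ and $\|\Sigma^{-1}-S^{-1}\|\le2\kappa^4\zeta$. ∎

## 3. Statement of the main results and theoretical tools

Let $\mathcal C_E(k)$ and $\mathcal C_W(k)$ be the least costs of solving the classes defined by Assumption 2.2 together with (E) and (W), respectively. Clearly $\mathcal C_E\le\mathcal C_W$.

**Theorem 3.1 (Communication cost of the Helmholtz problem).** Let $d\in\{2,3\}$ and $\gamma>1$.

(i) For fixed $\omega\in(0,1]$ and under (E), the SPD systems with matrices $\mathbf A$ and $\mathbf D_k$ can be solved at cost $O(k^{d-1}\log^2k)$.

(ii) For fixed $\omega\in(0,1]$ and $\beta>0$, and all sufficiently large $k=\omega L$,

$$
\frac{c\,k^{d-1+\min\{1,\beta/2\}}}{\log k}\le\mathcal C_W(k)\le C\,k^{d-1+\min\{1,\beta/2\}}\log^2k .
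$$

(iii) There is $\omega_0(\gamma)>0$ such that, for fixed $\omega\le\omega_0(\gamma)$ and $\beta\ge63$, we have $\mathcal C_E(k)\ge c\,k^d/\log^{d+1}k$ along a sequence $k\to\infty$.

The lower bounds come from a model interface equation $(I-zUV)x=e_1$. The unitary matrices $U,V$ of order $n$ play the role of scattering matrices of two lossless subdomains, and $z=1-1/n$ is a weak damping. The condition number is at most $2n$. For unitary $W$, define

$$
P(W)=2\operatorname{Re}\,e_1^*(I-zW)^{-1}e_1-1\in[0,2n].
$$

**Theorem 3.2 (Interface equations).** There are absolute constants $\varepsilon_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $J\ge1$. Let $U_1,\dots,U_J,V_1,\dots,V_J$ be independent Haar unitary matrices of order $n$, with the $U_i$ held by one processor and the $V_i$ by the other. Suppose that the transcript and the random string of a protocol determine numbers $\tilde P_i$ with

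$$
\mathbb E\,|\tilde P_i-P(U_iV_i)|^2\le\varepsilon_0^2\qquad(1\le i\le J).
$$

Then the cost is at least $\varepsilon_0Jn^2$.

**Corollary 3.3 (Coarse dimension and iteration count).** Consider a method that solves the class in Theorem 3.1(ii) with coarse dimension at most $m_0$ and at most $m_1$ iterations. Suppose that it exchanges at most $C(m_0+m_1)k^{d-1}$ numbers of $O(\log k)$ bits. Then

$$
m_0+m_1\ge c\,k^{\min\{1,\beta/2\}}/\log^2k .
$$

This is immediate from Theorem 3.1(ii). The assumed count is that of Schwarz-preconditioned GMRES with two minimally overlapping subdomains and a locally computed coarse space, when $m_0+m_1\le k^{d-1}$. It makes no difference whether the local eigenproblems are SPD or indefinite.

**Roadmap of the estimates.**

1. Linear combinations of large minors of a Haar unitary matrix have exponentially small norms in $L^{2p}$, even for $p$ proportional to $n$ (§3.1).
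2. Characters indexed by long hooks therefore have negligible mean on every large product set, although $P$ correlates with them (§4.1).
3. The interface equations can be encoded in a lattice network (§3.2), and the network in a Helmholtz medium (§3.3).

### 3.1 Moments of minors

Write $\wedge^jU$ for the matrix of $j\times j$ minors of $U$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We use standard facts on representations [24] and Haar measure [25].

**Lemma 3.4 (Moment inequality).** Let $U$ be Haar unitary of order $n$, and let $1\le j,p\le n/100$ be integers. For every operator $M$ on $\wedge^j\mathbb C^n$,

$$
\|\operatorname{tr}(M\wedge^jU)\|_{2p}^2\le0.9^{\,j}\,\|M\|_F^2 .
$$

*Proof. Step 1 (Gaussian matrices).* Let $X$ have independent complex Gaussian entries with $\mathbb E|X_{il}|^2=1$. Regard $M$ as an operator on $(\mathbb C^n)^{\otimes j}$ supported on the antisymmetric tensors. Put $N=pj$ and $D=M^{\otimes p}$, so that $\operatorname{tr}(M\wedge^jX)^p=\operatorname{tr}(DX^{\otimes N})$. Wick's formula gives

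$$
\mathbb E|\operatorname{tr}(DX^{\otimes N})|^2=\sum_{s\in\mathfrak S_N}\operatorname{tr}(D^*sDs^{-1})=N!\,\|D_{\rm av}\|_F^2,
$$

where $s$ permutes the tensor factors and $D_{\rm av}$ is the average of $sDs^{-1}$.

By Schur–Weyl duality, $(\mathbb C^n)^{\otimes N}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal S_\lambda$. Here $\lambda$ runs over the partitions of $N$ with at most $n$ rows, and $\mathcal V_\lambda,\mathcal S_\lambda$ are irreducible representations of $\mathrm U(n)$ and $\mathfrak S_N$. Let $D_\lambda$ be the diagonal blocks of $D$. Schur's lemma yields

$$
\|D_{\rm av}\|_F^2=\sum_\lambda\frac{\|\operatorname{tr}_{\mathcal S_\lambda}D_\lambda\|_F^2}{\dim\mathcal S_\lambda}.
$$

In the factor $\mathcal S_\lambda$, the block $D_\lambda$ is supported on the vectors that transform by the sign character of $(\mathfrak S_j)^p$. Let $K_\lambda$ be the dimension of this subspace. Cauchy–Schwarz gives $\|\operatorname{tr}_{\mathcal S_\lambda}D_\lambda\|_F^2\le K_\lambda\|D_\lambda\|_F^2$.

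By Young's rule, $K_\lambda$ counts the semistandard tableaux of the conjugate shape $\lambda'$ that contain each of $1,\dots,p$ exactly $j$ times. The hook-content formula counts all such tableaux with entries at most $p$, whatever their content. Hence, if $K_\lambda>0$,

$$
\frac{N!\,K_\lambda}{\dim\mathcal S_\lambda}\le\prod_{(i,l)\in\lambda'}(p+l-i).
$$

Each row of $\lambda'$ has some length $r\le n$. It contributes at most $p(p+1)\cdots(p+r-1)\le G^r$, where $G$ is the geometric mean of $p,\dots,p+n-1$. Moreover,

$$
G\le\exp\Bigl(\frac1n\int_{n/100}^{101n/100}\ln t\,\mathrm dt\Bigr)\le0.39\,n .
$$

Since $\sum_\lambda\|D_\lambda\|_F^2\le\|M\|_F^{2p}$, we obtain

$$
\|\operatorname{tr}(M\wedge^jX)\|_{2p}^2\le(0.39\,n)^j\|M\|_F^2. \tag{3.1}
$$

*Step 2 (Unitary matrices).* By the QR factorisation, $X$ has the law of $UHRH^{-1}$ with $U,H,R$ independent. Here $H$ is a uniform permutation matrix and $R$ is upper triangular with independent entries. The off-diagonal entries of $R$ have mean zero. The diagonal entries have means

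$$
r_l=\Gamma(l+\tfrac12)/\Gamma(l)\ge(l-\tfrac12)^{1/2},\qquad1\le l\le n,
$$

where we used log-convexity of $\Gamma$.

Minors are multilinear, so $\mathbb E\wedge^jR=\wedge^j\mathbb ER$. Consequently $\mathbb E[\wedge^jX\mid U]=\mu\wedge^jU$, where $\mu$ is the expected product of $j$ of the numbers $r_l$, drawn without replacement. By concavity of the square root, any $t$ of these numbers have mean at least $\frac23\sqrt t$. At each draw at least $0.99n$ numbers remain, so $\mu^2\ge(0.44\,n)^j$. Jensen's inequality and (3.1) finish the proof, because $0.39/0.44<0.9$. ∎

Let $\mathcal H$ be the set of hook partitions $(r,1^j)$ with $1\le r\le10^{-6}n$ and $n/200\le j\le n/100$. For large $n$ we have $cn^2\le\#\mathcal H\le n^2$. Write $\rho_\lambda$ and $\chi_\lambda$ for the corresponding representations and characters of $\mathrm U(n)$. From now on, $p=\lfloor n/100\rfloor$.

**Lemma 3.5 (Hook characters on product sets).** Let $\tau=pn/4000$. Let $f,g:\mathrm U(n)\to[0,e^\tau]$ have Haar integrals at most one. Then, for $\lambda\in\mathcal H$,

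$$
\Bigl|\iint f(U)g(V)\chi_\lambda(UV)\,\mathrm dU\,\mathrm dV\Bigr|\le e^{-n/4000}.
$$

*Proof.* By Pieri's rule, $\rho_\lambda$ is contained in $\operatorname{Sym}^r\otimes\wedge^j$. Extend an operator $M$ on $\mathcal V_\lambda$ by zero. Split it into blocks $M_{uv}$ indexed by an orthonormal basis of $\operatorname{Sym}^r\mathbb C^n$. Since $\operatorname{Sym}^rU$ is unitary, Cauchy–Schwarz gives

$$
|\operatorname{tr}(M\rho_\lambda(U))|^2\le\binom{n+r-1}{r}\sum_{u,v}|\operatorname{tr}(M_{uv}\wedge^jU)|^2 .
$$

The binomial coefficient is at most $(2en/r)^r\le e^{n/50000}$. Lemma 3.4 therefore yields

$$
\|\operatorname{tr}(M\rho_\lambda(U))\|_{2p}^2\le e^{n/50000}\,0.9^{\,n/200}\|M\|_F^2\le e^{-n/2000}\|M\|_F^2 .
$$

The norm of $f$ in the dual of $L^{2p}$ is at most $e^{\tau/(2p)}$. By duality, $\hat f=\int f\rho_\lambda$ satisfies $\|\hat f\|_F^2\le e^{\tau/p-n/2000}=e^{-n/4000}$. The same holds for $\hat g$, and the double integral equals $\operatorname{tr}(\hat f\hat g)$. ∎

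### 3.2 Encoding in a lattice network

For $\mathcal G\subset\mathbb Z^d$, let $\operatorname{Adj}_{\mathcal G}$ be its nearest-neighbour adjacency matrix.

**Lemma 3.6 (Network).** There is a constant $C_0$ such that the following holds for $n\ge C_0$, $m\ge C_0n$ and $J=\lceil m^{d-1}/(C_0n)\rceil$. There are a set $\mathcal G\subset\{1,\dots,m\}^d$ in which each point has at most three neighbours, unit vectors $\mathbf g_1,\dots,\mathbf g_J$, and a vector $\mathbf b$ with $|\mathbf b|=\sqrt J$. For any unitary $U_i,V_i$ of order $n$ there is $w:\mathcal G\to[-4,4]$ such that $\mathbf N=\operatorname{Adj}_{\mathcal G}+\operatorname{diag}w$ satisfies

$$
\|\mathbf N^{-1}\|\le Cn^2,\qquad 2\mathbf g_i^T\mathbf N^{-1}\mathbf b-1=P(U_iV_i).
$$

The value $w(x)$ depends on the $U_i$ only if $x_1\le m/2-n$, and on the $V_i$ only if $x_1\ge m/2+n$.

*Proof.* We construct one planar network, of diameter $O(n)$, for one pair $(U,V)$. The lemma follows by placing non-adjacent copies along $x_1=m/2$, using every second plane if $d=3$.

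*Step 1 (A loop of rotations).* Regard $U,V$ as orthogonal matrices of order $2n$. Each is a product of $4n$ orthogonal tridiagonal matrices, since $4n-3$ stages of disjoint Givens rotations of adjacent rows reduce it to diagonal form [20].

Let $t(s)$, $0\le s<32n$, follow the loop $0\to8n\to-8n\to0$ in unit steps. Store the $r$th entry of an unknown $y_s\in\mathbb R^{2n}$ at the site $(t(s),r)$. Each site then holds at most two unknowns. Impose

$$
y_{s+1}=O_sy_s,\qquad y_0=z\,y_{32n-1}+e_1 .
$$

The $O_s$ are the factors of $V$ while $t$ goes from $4n$ to $8n$, the factors of $U$ while it goes from $-4n$ to $-8n$, and the identity otherwise. Thus $y_0=(I-zUV)^{-1}e_1$.

The system matrix is $\mathbf M=I-\mathbf T$, where $\|\mathbf T\|\le1$ and $\|\mathbf T^{32n}\|=z$. Hence $\|\mathbf M^{-1}\|\le32n^2$. Each row and column of $\mathbf M$ has at most four nonzero entries, all of modulus at most one. In the coordinates $g=(t+r,t-r)$, coupled sites differ by at most $2$ in each coordinate.

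*Step 2 (Wires).* To an index with label $\iota\in\{0,1\}$ at site $g$, assign two segments in $\mathbb Z^2$. Its *row segment* is horizontal, has ordinate

$$
22g_2+2+2\bigl(5\iota+(g_1\bmod5)\bigr),
$$

and runs from abscissa $22(g_1-2)+1$ to $22(g_1+3)-1$. Its *column segment* is defined by exchanging the two coordinates. Parallel segments are disjoint and non-adjacent. Row segment $i$ crosses column segment $l$ whenever $\mathbf M_{il}\ne0$.

Call the left or bottom end of a segment its *terminal*. For a function $v$ on the union of the segments, extended by zero, define

$$
(\mathbf Cv)(x)=v(x)-v(x-e_1)-v(x-e_2)+v(x-e_1-e_2)
$$

at each non-terminal point $x$ of that union.

Apply this expression to the indicator of the tail of a horizontal segment, from $x$ to its right end. It equals $1$ at $x$ and $-1$ at $x+e_2$. Its other two nonzero values have abscissa divisible by $22$ and lie on no segment. Also, $x+e_2$ lies on a segment only if $x$ is a crossing. Vertical segments behave in the same way.

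It follows that indicators of whole segments lie in $\ker\mathbf C$. Each unit vector is the image of one tail or, at a crossing, of a sum of two tails. The square block $\mathbf C_1$ formed by the non-terminal columns therefore satisfies $\|\mathbf C_1^{-1}\|\le C$. In particular, the segment indicators span $\ker\mathbf C$.

*Step 3 (Potential).* Set $w=\mathbf M_{il}$ where row segment $i$ crosses column segment $l$. Set $w=-\sum_l\mathbf M_{il}$ at row terminal $i$, $w=-\sum_i\mathbf M_{il}$ at column terminal $l$, and $w=0$ elsewhere. If $v\in\ker\mathbf C$ has row and column terminal values $\xi$ and $\eta$, it equals $\xi_i+\eta_l$ at each crossing. Hence $\sum wv^2=2\xi^T\mathbf M\eta$. The Schur complement of

$$
\begin{pmatrix}\operatorname{diag}w&\mathbf C^T\\\mathbf C&0\end{pmatrix} \tag{3.2}
$$

onto the terminals is therefore $\begin{pmatrix}0&\mathbf M\\\mathbf M^T&0\end{pmatrix}$. The eliminated block has a bounded inverse because $\mathbf C_1$ does. By Lemma 2.6(a), the inverse of (3.2) contains $\mathbf M^{-1}$ and has norm at most $Cn^2$.

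Conjugation by the signs $(-1)^{x_1+x_2}$ makes all nonzero entries of $\mathbf C$ equal to one, and all terminals receive the same sign. Place the unknown $v(x)$ at $(x_1+x_2,x_1-x_2)$. Place the multiplier for $x$, with potential zero, at $(x_1+x_2-1,x_1-x_2)$. Then (3.2) becomes $\operatorname{Adj}_{\mathcal G}+\operatorname{diag}w$. No segment contains a point with two odd coordinates, so all degrees are at most three. The entries of $\mathbf M$ at $(t,r)$ affect $w$ only within a bounded distance of $(44t,44r)$, which gives the last assertion. ∎

### 3.3 Realisation by Helmholtz media

In both constructions below, the left processor's rows depend only on the $U_i$, and the right processor's rows only on the $V_i$.

**Lemma 3.7 (Media with walls).** There is an integer $b=b(\omega,\gamma)$ such that, for $m=\lfloor L/b\rfloor-1$, each network of Lemma 3.6 gives a matrix $\mathbf B$ satisfying (W) and $\|\mathbf B^{-1}\|\le Cn^2$. The submatrix of $\mathbf B^{-1}$ on the nodes with indices $b\mathcal G$ is $\sigma^{-1}\mathbf N^{-1}$, for a constant $\sigma>0$.

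*Proof.* For $a\in[1,\gamma]$, define $\vartheta(a)\in(0,\pi/3]$ by $\omega^2=4a\sin^2(\vartheta/2)$. Choose $b$ so that $(b-\frac12)(\vartheta(1)-\vartheta(\gamma))>2\pi$.

Join the nodes of neighbouring points of $\mathcal G$ by straight paths of $b$ edges. Give them a common coefficient with $b\vartheta\equiv3\pi/2\pmod{2\pi}$. Solutions along a path are combinations of $\cos j\vartheta$ and $\sin j\vartheta$. Eliminating its interior gives the coupling $\sigma=a\sin\vartheta$ and a diagonal contribution $\omega^2/2$ at each end.

At each junction, attach a dead-end path of $b-1$ edges in an unused direction. If its coefficient is $a$, its elimination contributes

$$
\omega^2/2-a\sin\vartheta\,\tan\bigl((b-\tfrac12)\vartheta\bigr)
$$

to the diagonal. Its interior block is singular only at the poles of the tangent. As $a$ ranges over $[1,\gamma]$, a full branch is traversed. We can therefore make the total diagonal entry equal to $\sigma w(x)$ while staying uniformly away from the poles.

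Give all other edges the coefficient zero. The Schur complement onto the junctions is $\sigma\mathbf N$, and Lemma 2.6(a) applies. ∎

**Lemma 3.8 (Media without walls).** Let $\omega\le\omega_0(\gamma)$, with $\omega_0(\gamma)$ sufficiently small, and let $m$ be large and odd. There are $L\asymp m\log m$, $\delta\asymp m^{-60}$ and a matrix $\Psi$ with $\|\Psi\|\le2$, all independent of the $U_i,V_i$, with the following property. Each network of Lemma 3.6 gives a matrix $\mathbf B$ satisfying (E) and

$$
\|\mathbf B^{-1}\|\le Cm^{62},\qquad\|\delta\,\Psi^T\mathbf B^{-1}\Psi-\mathbf N^{-1}\oplus0\|\le Cm^{-2}.
$$

*Proof. Step 1 (A layered chain).* For small $\omega$, there are integers $2\le n_1<n_2$ such that

$$
a_i=\frac{\omega^2}{4d\sin^2(\pi/(4n_i))}\in(1,\gamma),\qquad i=1,2 .
$$

A *soft* layer consists of $n_1$ edges with coefficient $a_1$, and a *stiff* layer of $n_2$ edges with coefficient $a_2$. Put $\sigma_i=a_i\sin\frac{\pi}{2n_i}=\frac{\omega^2}{2d}\cot\frac{\pi}{4n_i}$ and $q=\sigma_2/\sigma_1>1$. Let $\ell$ be the least even integer with $q^{-\ell/2}\le m^{-60}$.

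Concatenate $m+1$ blocks of $\ell$ alternating layers. The first block starts with a soft layer, and each further block mirrors its predecessor. This defines $L$. The layer interfaces numbered $j\ell$, $1\le j\le m$, are *defects*. They join two stiff layers for odd $j$ and two soft layers for even $j$.

Let $\mathbf B_1$ be the one-dimensional Dirichlet stiffness matrix minus $(\omega^2/d)I$. Each layer is a quarter of a wavelength long. Eliminating the layer interiors therefore leaves $-\sigma_1Z$, where $Z$ has zero diagonal, entries $1$ across soft layers and entries $q$ across stiff layers.

The stiff part $Z_q$ of $Z$ splits into pairs, triples centred at odd defects, and isolated even defects. Its kernel has dimension $m$, and its other eigenvalues have modulus at least $q$. A vector $v\perp\ker Z_q$ vanishes at the even defects. Once these points are removed, the soft layers form a matching. Hence $|Zv|\ge(q-1)|v|$ for such $v$.

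The elimination is a congruence with bounded norm and bounded inverse, and the interior blocks have bounded inverses. By the min–max principle, there is a constant $\mu_0>0$ such that

$$
\mathbf B_1\text{ has at most }m\text{ eigenvalues in }(-\mu_0,\mu_0). \tag{3.3}
$$

*Step 2 (Localised modes).* Define vectors $v^j$ on the interfaces by the following nonzero entries, for $0\le r<\ell/2$:

$$
v^j_{j\ell\pm2r}=(-q)^{-r}\quad(j\text{ even}),\qquad v^j_{j\ell\pm(2r+1)}=\pm(-q)^{-r}\quad(j\text{ odd}).
$$

The vector $Zv^j$ vanishes except at the interfaces just beyond the two ends of the support, where its modulus is $q^{1-\ell/2}$. Thus $(v^i)^TZv^j=\pm q^{1-\ell/2}$ if $|i-j|=1$, and it is zero otherwise.

Extend $v^j$ by solving the homogeneous equation inside the layers, and normalise to a unit vector $\psi_j$. The normalising factor is of order one and depends only on the parity of $j$. With suitable signs, $\Psi_1=[\psi_1,\dots,\psi_m]$ satisfies

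$$
\Psi_1^T\mathbf B_1\Psi_1=\delta\operatorname{Adj}_{\{1,\dots,m\}},\qquad\|\mathbf B_1\Psi_1\|\le C\delta,\qquad\|\Psi_1^T\Psi_1-I\|\le C\ell\delta, \tag{3.4}
$$

where $\delta\asymp m^{-60}$. The last bound holds because only consecutive modes overlap, and their pointwise product is $O(\delta)$.

*Step 3 (Excluding other resonances).* Let $\Psi=\Psi_1^{\otimes d}$, and let $\mathbf B_0=\sum_\nu\theta_\nu\mathbf B_1^{(\nu)}$, where $\mathbf B_1^{(\nu)}$ acts in direction $\nu$. Its eigenvalues are the sums $\sum_\nu\theta_\nu\lambda_\nu$, with each $\lambda_\nu$ an eigenvalue of $\mathbf B_1$. Let $Y$ be spanned by the tensor eigenvectors for which some $|\lambda_\nu|\ge\mu_0$. By (3.3), $Y$ has codimension at most $m^d$.

For $\theta$ uniform in $[1,1+m^{-6}]^d$, each eigenvalue on $Y$ has modulus below $m^{-10}$ with probability at most $2m^{-4}/\mu_0$. Since $L^d=o(m^4)$, some $\theta$ avoids all these events. Rescale it so that $\sum\theta_\nu=d$. Then $\mathbf B_0$ is a Helmholtz matrix with shift $\omega^2$, and $|\mathbf B_0y|\ge\frac12m^{-10}|y|$ on $Y$.

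We have $\|\mathbf B_0\Psi\|\le C\delta$, so the range of $\Psi$ meets $Y$ trivially. Appending an orthonormal basis of $Y$ to $\Psi$ therefore gives an invertible matrix $\Phi$.

*Step 4 (Inserting the potential).* Extend $w$ to $\{1,\dots,m\}^d$ by the value $m^{10}$, and put $\mathbf H=\operatorname{Adj}+\operatorname{diag}w$ on this cube. Lemma 2.6(b), with $\kappa=Cm^2$ and $\zeta=2m^{-10}$, gives $\mathbf H^{-1}=\mathbf N^{-1}\oplus0+O(m^{-2})$.

Let $x_j$ be the node where $v^j=1$. Both $|\psi_j(x_j)|$ and $|\psi_j(x_j+1)-\psi_j(x_j)|$ are of order one. At these two nodes, $\psi_{j\pm1}=O(\delta)$ and all other modes vanish.

For $g\in\{1,\dots,m\}^d$, take the edge leaving $(x_{g_1},\dots,x_{g_d})$ in direction $1$. Let $\Delta_g$ be the difference of the $g$th column of $\Psi$ along this edge. Add $\delta w(g)/\Delta_g^2$ to its coefficient. The resulting matrix $\mathbf B$ satisfies (E) for large $m$, and $\|\mathbf B-\mathbf B_0\|\le C\delta m^{10}$. By (3.4),

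$$
S:=\delta^{-1}\Psi^T\mathbf B\Psi=\mathbf H+O(m^{-6}+\ell\delta+m^{10}\delta),
$$

and hence $S^{-1}=\mathbf H^{-1}+O(m^{-2})$.

Apply Lemma 2.6(b) to $\delta^{-1}\Phi^T\mathbf B\Phi$, with $\kappa=Cm^{10}$ and $\zeta=C\delta m^{10}$. It gives $\delta\mathbf B^{-1}=\Psi S^{-1}\Psi^T+O(m^{50}\delta)$. Both assertions follow. ∎

## 4. Proof of the main results

### 4.1 Proof of Theorem 3.2

*Step 1 (A moment bound).* Let $W$ be Haar unitary with eigenangles $\vartheta_l$. Then $P(W)=\sum_lw_l\,\mathcal P(\vartheta_l)$, where $\mathcal P$ is the Poisson kernel at $z$. It has mean one and satisfies $0\le\mathcal P\le2n$.

The weights $(w_l)$ are uniform on the simplex and independent of the angles. Their mixed third moments are therefore at most $6/n^3$. The angles form a determinantal process. By Hadamard's inequality, its $r$-point correlation function with respect to $\mathrm d\vartheta/2\pi$ is at most $n^r$. Consequently,

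$$
\mathbb EP^3\le6n^{-3}\bigl(n^3+3n^2(2n)+n(2n)^2\bigr)=66. \tag{4.1}
$$

*Step 2 (Correlation with hooks).* We have $P(W)=\sum_{t\in\mathbb Z}z^{|t|}e_1^*W^te_1$. Inside an expectation against a class function, $e_1^*W^te_1$ may be replaced by $n^{-1}\operatorname{tr}W^t$. For $1\le t\le n$, the Murnaghan–Nakayama rule states that

$$
\operatorname{tr}W^t=\sum_{j=0}^{t-1}(-1)^j\chi_{(t-j,1^j)}(W).
$$

Only $t=r+j$ can correlate with $\chi_{(r,1^j)}$, by invariance under scalar rotations. Orthonormality of characters then gives

$$
\mathbb E\bigl[P\,\overline{\chi_{(r,1^j)}}\bigr]=(-1)^jz^{r+j}/n .
$$

Set $\phi=(\#\mathcal H)^{-1/2}\sum_{(r,1^j)\in\mathcal H}(-1)^j\chi_{(r,1^j)}$. Since $P$ is real and $z^{r+j}\ge1/2$ on $\mathcal H$,

$$
\|\phi\|_2=1,\qquad\mathbb E[P\phi]\ge\frac{\sqrt{\#\mathcal H}}{2n}\ge c_0, \tag{4.2}
$$

with an absolute constant $c_0>0$.

*Step 3 (Information about one block).* Let the protocol have cost $\mathcal C$, and let $\Pi$ denote its transcript together with the random string. Given $\Pi$, the two inputs are independent and uniform on the sides of a product set, of measure $\mu_\Pi$ say. Let $f_{\Pi,i}$ and $g_{\Pi,i}$ be the conditional densities of $U_i$ and $V_i$.

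Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus

$$
\sum_{i=1}^J\mathbb E\Bigl[\int f_{\Pi,i}\ln f_{\Pi,i}+\int g_{\Pi,i}\ln g_{\Pi,i}\Bigr]\le\mathbb E\ln\frac1{\mu_\Pi}\le\mathcal C .
$$

Fix $i$ whose term is at most $\mathcal C/J$. Let $\mathcal E$ be the event that $f_{\Pi,i}(U_i)\le e^\tau$ and $g_{\Pi,i}(V_i)\le e^\tau$, with $\tau$ as in Lemma 3.5. Since $t\ln t\ge-1$,

$$
\Pr(\mathcal E^c)\le(\mathcal C/J+2)/\tau. \tag{4.3}
$$

*Step 4 (Comparison).* We may clip $\tilde P_i$ to $[0,2n]$. Evaluate $P$ and $\phi$ at the Haar matrix $U_iV_i$. Lemma 3.5, applied conditionally on $\Pi$ to the densities restricted to the sets where they are at most $e^\tau$, gives

$$
|\mathbb E[\tilde P_i\,\phi\,1_{\mathcal E}]|\le2n^2e^{-n/4000}.
$$

By (4.1), (4.2) and Hölder's inequality,

$$
c_0\le|\mathbb E[\tilde P_i\phi1_{\mathcal E}]|+\|P-\tilde P_i\|_2+\|P1_{\mathcal E^c}\|_2\le2n^2e^{-n/4000}+\varepsilon_0+66^{1/3}\Pr(\mathcal E^c)^{1/6}.
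$$

For $\varepsilon_0\le c_0/2$ and large $n$, this bounds $\Pr(\mathcal E^c)$ below by an absolute constant. Since $\tau\asymp n^2$, inequality (4.3) gives $\mathcal C\ge cJn^2$. Decreasing $\varepsilon_0$ completes the proof. ∎

### 4.2 Proof of Theorem 3.1

*Step 1 (Lower bound in (ii)).* Take $m$ as in Lemma 3.7 and $n=\lfloor c\,k^{\min\{1,\beta/2\}}\rfloor$. For small $c$ we have $m\ge C_0n$, and all matrices of that lemma satisfy Assumption 2.2.

Given the $U_i$ and $V_i$, the processors build their rows of $\mathbf B$ without communication. By Lemmas 2.5, 3.6 and 3.7, a solver yields all $P(U_iV_i)$ with error $o(1)$, except with probability $k^{-3}$. After clipping to $[0,2n]$, the root mean square error is at most $o(1)+2nk^{-3/2}=o(1)$. Theorem 3.2 gives

$$
C\bigl(\mathcal C_W+k^{d-1}\log k\bigr)\log k\ge\varepsilon_0Jn^2\ge c\,m^{d-1}n. \tag{4.4}
$$

Since $m\asymp k$ and $n$ grows like a power of $k$, the lower bound follows.

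*Step 2 (Part (iii)).* Use Lemma 3.8 with $n=\lfloor m/C_0\rfloor$. Then $k\asymp m\log m$, and Assumption 2.2 holds for large $m$. Apply Lemma 2.5 with right-hand side $\Psi\mathbf b$ and vectors $\delta\Psi\mathbf g_i$, where $\mathbf b$ and $\mathbf g_i$ are extended by zero. The encoding adds an error $O(m^{-2}\sqrt J)=o(1)$. Hence (4.4) holds with $\mathcal C_E$ in place of $\mathcal C_W$. Its right-hand side is now at least $c\,k^d/\log^dk$.

*Step 3 (Upper bound in (ii)).* Call an error *negligible* if it can be made smaller than any fixed negative power of $k$ by increasing constants. Rounding to $O(\log k)$ bits causes negligible errors. Sending all data to one processor and returning the solution costs $O(k^d\log k)$, which settles $\beta\ge2$.

For $\beta<2$, put $\varrho=k^\beta$ and $\mathbf Q=(\mathbf B^2+\varrho^{-1}I)^{-1}$. The matrix $\mathbf Q^{-1}$ has condition number $O(\varrho)$. So $\mathbf Q$ agrees, up to a negligible error, with a fixed polynomial $\tilde{\mathbf Q}$ in $\mathbf B$ of degree $s=O(\sqrt\varrho\log k)$.

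The processors exchange their rows within $s+1$ cells of the cut, at cost $O(sk^{d-1}\log k)$. Each then knows its own rows of $\tilde{\mathbf Q}$. By symmetry, both know its off-diagonal block.

The off-diagonal block of $\mathbf Q^{-1}$ has rank at most $2L^{d-1}$. By block inversion, the same is true for $\mathbf Q$. Both processors may therefore replace the off-diagonal block of $\tilde{\mathbf Q}$ by the same truncated singular value decomposition of that rank, with negligible error. A product with $\mathbf Q$ or $\mathbf B$ now costs $O(k^{d-1}\log k)$ bits.

Finally, $\mathbf Q\mathbf B^2$ is symmetric with spectrum in $[(1+\varrho)^{-1},1]$. Chebyshev iteration solves $\mathbf Q\mathbf B^2\mathbf u=\mathbf Q\mathbf B\mathbf f$ to negligible error in $O(s)$ steps. It amplifies errors in the products by at most a fixed power of $k$. The total cost is $O(\sqrt\varrho\,k^{d-1}\log^2k)$.

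*Step 4 (Part (i)).* Precondition $\mathbf A$ or $\mathbf D_k$ by the corresponding matrix with all $a_e=1$. The preconditioned spectrum lies in $[1,\gamma]$, so $O(\log k)$ Richardson steps suffice. The inverse of the preconditioner is known to both processors, and its off-diagonal block has rank at most $L^{d-1}$. Each step therefore costs $O(k^{d-1}\log k)$ bits. ∎

## 5. Conclusion and discussion

Indefinite Helmholtz problems can require almost a factor $k$ more communication than SPD problems with the same coefficient. With walls, this already happens at condition number $O(k^2)$, the order of that of the Poisson matrix on the same grid. Suppose that a two-level method converges in a bounded number of iterations and that its local work needs only interface-order traffic. On our examples, the remaining traffic must then occur in building or solving the coarse problem. Neither indefinite local eigenproblems nor additional levels can remove it.

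The bounds concern worst-case media, Dirichlet conditions and fixed $kh$. They count set-up together with one solve, so they do not exclude amortisation over many right-hand sides. The sharp law (1.2) is proved only when walls are allowed, and the exponent $63$ in Theorem 3.1(iii) has not been optimised. We leave open whether (1.2) also holds for uniformly elliptic media, and how much can be saved when the coefficient is smooth on scales longer than a wavelength.
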